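# The Price of Bypassing Approximation: Time versus Rand Error for Stable k-Median and k-Means

Claude

*Autonomous unpublished manuscript*

## Abstract

Balcan, Blum and Gupta showed that if every $(1+\alpha)$-approximation to the $k$-median or $k$-means objective misclassifies at most an $\epsilon$ fraction of the $n$ data points, then error $O(\epsilon/\alpha)$ can be reached in time polynomial in the input size, however small $\alpha$ is.

We show that this guarantee does not extend to the Rand distance, which counts wrongly joined or separated *pairs*. When both the assumption and the error use this distance, and $\epsilon\ge 1/n$, the best guarantee in fixed polynomial time is $\Theta(\epsilon/\alpha^2)$ unless P = NP.

Under Gap-ETH we determine the whole tradeoff between time and error, up to constant factors in the error and the exponent, for small $\alpha$ and $1/n\le\epsilon\le\alpha^2$. For $k$-median in an $N$-point metric, beating $\epsilon/\alpha^2$ takes time $N^{\Theta(1/\alpha^2)}$, and at that point the error drops all the way to $O(\epsilon/\alpha)$. Error $L\epsilon$ with $1\ll L\ll1/\alpha$ takes time $N^{\Theta(1/(\alpha^2L^2\epsilon))}$. For metric $k$-means both exponents gain a factor $1/\alpha$. For variation of information, in contrast, error $O(\epsilon/\alpha)$ is achievable in fixed polynomial time when $\epsilon n\ge\alpha^{-1}\ln n$.

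## 1 Introduction

Clustering objectives are usually optimized in the hope of recovering some unknown correct clustering. Balcan, Blum and Gupta [BBG09, BBG13] turned this hope into an assumption, now called approximation stability: every $(1+\alpha)$-approximation is $\epsilon$-close to the target. They proved that one can then get $O(\epsilon/\alpha)$-close to the target, even though finding a $(1+\alpha)$-approximation remains NP-hard for small $\alpha$. Their algorithms run in *fixed polynomial time*, meaning that the polynomial does not depend on $\alpha$ or $\epsilon$.

A real approximation algorithm would have one advantage over this bypass: it would work however closeness is measured. The arguments of [BBG09] use one particular measure, the fraction of misclassified points. Two other standard measures are the Rand distance [Ran71] and the variation of information [Mei03]. How much of the bypass survives for them?

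In this paper we show that it has a higher price for the Rand distance, and we determine that price. There are constants $0<c<1<C$ such that, for $\alpha\le c$ and $1/n\le \epsilon\le\alpha^2$, the time needed to guarantee Rand error $L\epsilon$ in an $N$-point metric is as follows. The lower bounds assume Gap-ETH.

| Loss $L$ | $k$-median | $k$-means |
|---|---|---|
| $L\ge C/\alpha^2$ | $N^{O(1)}$ | $N^{O(1)}$ |
| $C/\alpha\le L\le c/\alpha^2$ | $N^{\Theta(1/\alpha^2)}$ | $N^{\Theta(1/\alpha^3)}$ |
| $C\le L\le c/\alpha$ | $N^{\Theta(1/(\alpha^2L^2\epsilon))}$ | $N^{\Theta(1/(\alpha^3L^2\epsilon))}$ |

Thus extra time buys only a constant factor until the exponent reaches a threshold, where it buys a factor $1/\alpha$ at once. Assuming only P ≠ NP, no fixed polynomial running time achieves loss $c/\alpha^2$.

We prove these results for a family of distances indexed by $q>1$, in which $q=2$ is the Rand distance. The optimal loss in fixed polynomial time is $\Theta(\alpha^{-q})$. This last statement also holds for variation of information, which corresponds to $q=1$, provided $\epsilon n\ge\alpha^{-1}\ln n$.

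### 1.1 Related Work

**Work on approximation stability:** The closest work is [BBG09, BBG13], whose min-sum results were strengthened by Balcan and Braverman [BB09]. Ben-David [BD15] discusses how the dependence on $\alpha$ limits such guarantees. These results concern misclassification error. We know of no earlier bounds of this kind for $k$-median or $k$-means under the distances studied here.

Awasthi, Blum and Sheffet [ABS10] gave approximation schemes for instances in which deleting a center is expensive, and Cohen-Addad and Schwiegelshohn [CS17] analyzed local search on such instances. Lemma 12 adapts their method of guessing a few centers and fitting the others locally.

**Work on hardness:** Encoding a covering problem in the choice of centers goes back to Guha and Khuller [GK99], and was used under Gap-ETH in [CGK+19]. Trading a merge in one place for a split in another, and padding with distant singletons, both appear in the appendix of [BBG09]. Hardness for perturbation-stable $k$-means was obtained from strong PCPs [FKS19, Par20]. Ordinary gap formulas suffice here, because our formula only selects one of two known targets.

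**Other work:** Our family of distances comes from generalized entropies; see Simovici [Sim07]. Mapping the centers of one solution to the nearest centers of another is standard in local search [AGK+04, GT08]. The moves in Algorithm 1 resemble the expansion moves of [BVZ01].

## 2 Definitions and Preliminaries

An instance consists of a finite metric space $(X,d)$ with $N$ points, a set $S\subseteq X$ of $n\ge2$ data points, and $k\le n$. As in [BBG09], distinct points may be at distance zero, and centers are chosen from $X$. A $k$-clustering is a partition of $S$ into $k$ sets, some possibly empty. With centers $c_i$ its cost is $\sum_i\sum_{x\in C_i}d(x,c_i)^p$, where $p=1$ for $k$-median and $p=2$ for $k$-means. Let OPT be the least cost. Throughout, $0<\alpha\le1$, and a $k$-clustering is *near-optimal* if it has centers of cost at most $(1+\alpha)\mathrm{OPT}$.

Fix $q\ge1$; all constants may depend on $q$. Let $\phi(s)=s^q$ if $q>1$, and $\phi(s)=s\ln s$ if $q=1$. For a set $T$ and partitions $\mathcal A,\mathcal C$, define

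$$f(\mathcal A)=\sum_j\phi(|A_j|),\qquad h(T\mid\mathcal C)=\phi(|T|)-\sum_i\phi(|T\cap C_i|),$$

$$I(\mathcal A\mid\mathcal C)=\sum_jh(A_j\mid\mathcal C)=f(\mathcal A)-f(\mathcal A\wedge\mathcal C),$$

where $\wedge$ is the common refinement. So $I(\mathcal A\mid \mathcal C)$ measures what $\mathcal A$ joins and $\mathcal C$ separates. Put

$$D(\mathcal A,\mathcal C)=I(\mathcal A\mid\mathcal C)+I(\mathcal C\mid\mathcal A).$$

For $q=2$, $D/n^q$ is the fraction of ordered pairs on which the partitions disagree, which is the Rand distance. For $q=1$ it is the variation of information. The *error* of $\mathcal C$ is $D(\mathcal C,\mathcal C_T)/n^q$, where $\mathcal C_T$ is the target $k$-clustering.

**Property 1 (The $(1+\alpha,\epsilon)_q$-property)** *Every near-optimal clustering has error at most $\epsilon$.*

**Fact 2** *For all partitions $\mathcal A,\mathcal B,\mathcal C$:*

*(a) $I(\mathcal A\mid\mathcal C)\ge0$. Refining $\mathcal C$ cannot decrease it, and refining $\mathcal A$ cannot increase it.*

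*(b) $I(\mathcal A\mid\mathcal B\wedge\mathcal C)\le I(\mathcal A\mid\mathcal B)+\min\{I(\mathcal A\mid\mathcal C),I(\mathcal B\mid\mathcal C)\}$. In particular, $I$ and $D$ satisfy the triangle inequality.*

*(c) If two partitions differ by moving one point, and the affected clusters have size at most $s$ in both, then $D\le2qs^{q-1}$ for $q>1$, and $D\le2(1+\ln s)$ for $q=1$.*

**Proof:** The first two claims of (a) hold because $\phi$ is superadditive. Next, $h(T\mid\mathcal C)=|T|^qH(z)$, where $z_i=|T\cap C_i|/|T|$ and $H$ is $1-\sum z_i^q$ or the Shannon entropy. Since $H$ is concave and nonnegative, $|T|H(z)$ is superadditive over disjoint sets $T$. It remains so after multiplication by $|T|^{q-1}$, which gives the third claim.

Part (b) follows from (a) and the identity $I(\mathcal A\mid\mathcal B\wedge\mathcal C)=I(\mathcal A\mid\mathcal B)+I(\mathcal A\wedge\mathcal B\mid\mathcal C)$. For (c), each of the two terms of $D$ is at most $\phi(s)-\phi(s-1)$. ■

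Our algorithms assume that $\epsilon$ is not too small compared with the effect of one point:

$$\epsilon n\ge1\ \text{ if }q>1,\qquad\qquad \epsilon n\ge\alpha^{-1}\ln n\ \text{ if }q=1.\tag{2.1}$$

Our hard instances also satisfy (2.1). Running times suppress polynomial factors in the bit length of the numbers.

A *gap formula* is a 3CNF formula with $v$ variables and $M$ clauses, in which each variable occurs in between $1$ and $B$ clauses. Either it is satisfiable (the *yes* case), or every assignment violates at least a $\gamma$ fraction of its clauses (the *no* case). For suitable constants $B$ and $\gamma>0$, distinguishing these cases is NP-hard [ALM+98, PY91].

*Gap-ETH* [Din16, MR17] asserts that, for some constants $B,\gamma,\delta>0$, the cases cannot be distinguished in time $O(2^{\delta v})$. The usual version with $O(v)$ clauses implies this one by the linear-size reduction of [PY91]. We state lower bounds for deterministic algorithms.

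### 2.1 Where the Extra Factor Comes From

One might try to convert Rand error into misclassification error and apply [BBG09]. This fails: any two clusterings with $k$ equal parts have Rand distance at most $2/k$, even if they disagree on almost every point.

For the source of the lower bound, picture $1/\alpha$ equidistant blobs of $\sigma$ points each, where merging all of them costs about OPT. If the optimum keeps them apart, a near-optimal clustering can move only $O(\sigma)$ points, which changes $O(\sigma^2)$ pairs. Merging all the blobs changes about $\sigma^2/\alpha^2$ pairs. We will make it hard to tell whether the optimum merges them, while keeping the instance stable in both cases.

## 3 The Lower Bounds

Both lower bounds use one construction. A grid can be served by its $a$ rows or by its $2a$ columns, and mixtures are expensive. Using the rows leaves $a$ centers free to separate blobs. A formula decides which option is slightly cheaper.

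### 3.1 The Construction

Take a gap formula with $M\ge400$. Let $R=\lfloor\gamma/(13\alpha)\rfloor$, and let $a,\xi$ be positive integers with

$$a\le v,\qquad 600(6B+1)\,\xi\le R.\tag{3.1}$$

Divide the variables as evenly as possible among $\ell=\xi aR^p$ blocks, some possibly receiving none. A block has at most $2v/a$ variables and $M\ge v/3$, so its variables occur in at most a $6B/a$ fraction of the clauses.

**The control region** consists of the following points.

- Each *block* has $3aM$ *anchors*, and one *candidate* for each assignment to its variables.
- There are $a$ *rows* and $2a$ *columns*, each a single point.
- Each (row, column) pair has $M$ *cell points*.
- Each (column, clause) pair has $\xi a$ *clause points*.

The anchors, cell points and clause points are data points. Distances between distinct points are as follows.

| Pair | Distance |
|---|---|
| candidate and anchor of the same block | $1$ |
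| any other pair in the same block | $2$ |
| clause point and a candidate satisfying its clause | $R$ |
| clause point and any other point of a block | $R+1$ |
| clause point or cell point, and its column | $R$ |
| cell point and its row | $1.1R$ |
| all remaining pairs | $2R$ |

This is a metric. Pairs not in a common block have distances in $[R,2R]$, and the distances from two points of a block to an outside point differ by at most 1.

Define

$$W=aMR^p,\qquad u=(1.1^p-1)W,\qquad\tau=2\xi a^2M\big((R+1)^p-R^p\big).$$

Here $\tau$ is the extra cost of serving all clause points at distance $R+1$ instead of $R$. We have $W/10\le u\le W/4$ and $2\xi aW/R\le\tau\le6\xi aW/R$. By (3.1) and $M\ge400$,

$$(2R)^p\le u/10,\qquad(6B+1)\tau/a\le u/10.\tag{3.2}$$

**The other regions.** Let $N_0$ be the number of control points, and let $\sigma=\lceil N_0^2/\epsilon\rceil$. A *blob* is a set of $\sigma$ data points at one location. There are $a+G$ blobs, divided into $G$ nonempty *groups*. Blobs in the same group are at distance $g$, a rational number chosen so that

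$$\sigma g^p=2u+\theta/a\quad\text{for some }\theta\in[\gamma\tau/3,\ 2\gamma\tau/3].$$

Each group is a region. We also add $P$ padding data points, each a region of its own. Points in different regions are at distance $17\xi aW$. Finally, set $k=\ell+2a+G+P$.

The target $\mathcal C_{\rm no}$ has one cluster for each region. The target $\mathcal C_{\rm yes}$ is the same, except that each blob is its own cluster. Both have at most $k$ clusters.

Given $k$ centers, counted with multiplicity, call a group *standard* if it has exactly one center in each blob (in the yes case), or exactly one center altogether (in the no case).

**Lemma 3 (Structure of near-optimal clusterings)** *For every near-optimal clustering with its best centers:*

*(a) every data point is in the same region as its center;*

*(b) at most $320\alpha\xi a$ groups are not standard;*

*(c) in the yes case, at most $40\alpha\xi a\sigma$ points of standard groups are assigned to a center outside their own blob.*

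**Proof:** Let $V=(5\xi+2)aW+2au$. Consider two solutions, each opening one candidate per block and every padding point.

- The *row solution* also opens all rows and all blobs. Its cost is $V$ plus $\tau$ times the fraction of clauses violated by its candidates.
- The *column solution* also opens all columns and one blob per group. Its cost is $V+\theta$.

Hence $\mathrm{OPT}\le V+\theta\le8\xi aW$, which proves (a).

Now take any $k$ centers that meet every region. Call the blocks, rows, columns, blobs and padding points *sites*. There are $k+2a$ sites. In each occupied site designate one center as *primary*, choosing a candidate when there is one. Let $x$ be the number of other centers. Let $e,i,j,m$ be the numbers of unoccupied blocks, rows, columns and blobs. Then

$$e+i+j+m=2a+x,\qquad i\le a,\qquad m\le a.$$

We bound the cost of assigning every point to its nearest center. At first, do not let a non-primary control center serve itself. By (3.2), this overstates the cost by at most $xu/10$.

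- An occupied block costs at least $3aM$. This holds even if all its centers are anchors, since $2^p(3aM-1)\ge3aM$. An unoccupied block costs at least $3aM(R+1)^p\ge3aM+12u$.
- The cell points cost at least $2aW+uj(1+9i/a)$, since $2^p-1.1^p\ge9(1.1^p-1)$.
- The clause points cost at least $2\xi aW+\tau\omega$. Here $\omega$ is the fraction of them whose column is unoccupied and whose clause is satisfied by no open candidate.
- The blobs cost $m(2u+\theta/a)$.

Writing $F=j(1+9i/a)+2m+12e$, we get

$$\text{cost}\ \ge\ V+u(F-2a)+\tau\omega+\theta m/a-xu/10.\tag{3.3}$$

*Column type: $i\ge a/3$.* Put $t=(a-i)+j+e+x$. Then

$$F\ge4j+2m+12e=2a+2(a-i)+2x+2j+10e\ge2a+2t.$$

Also $m\ge a-t$. So (3.2) and (3.3) give cost at least $V+\theta+tu/2$.

*Row type: $i<a/3$.* Put $t=i+m+e+x$. Here $j+e\ge a-i>2a/3$, and so $9ij/a+3e\ge9i(j+e)/a\ge6i$. Therefore

$$F\ge j+6i+2m+9e=2a+x+5i+m+8e\ge2a+t.$$

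The cost is at least $V+0.9tu+\tau\omega$. In the no case, the open candidates leave at least a $\gamma-6Bx/a$ fraction of the clauses unsatisfied. Since $j\ge2a-t$,

$$\omega\ge\frac{j}{2a}\Big(\gamma-\frac{6Bx}a\Big)\ge\gamma-\frac{(6B+1)t}a.$$

By (3.2), the cost in the no case is then at least $V+\gamma\tau+tu/2$.

It follows that $\mathrm{OPT}=V$ in the yes case and $\mathrm{OPT}=V+\theta$ in the no case. Moreover,

$$\alpha\,\mathrm{OPT}\le\frac{8\gamma\xi aW}{13R}<\frac{\gamma\tau}3.$$

So a near-optimal clustering has row type in the yes case and column type in the no case. In both cases $t\le2\alpha\mathrm{OPT}/u\le160\alpha\xi a$. The number of nonstandard groups is at most $m+x\le t$ in the yes case, and at most $(a-m)+x\le2t$ in the no case. This proves (b).

Each point counted in (c) pays $g^p\ge2u/\sigma$ more than it would at its nearest center. The total of these overpayments is at most $\alpha\mathrm{OPT}$, which proves (c). ■

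### 3.2 From Clustering to Satisfiability

Assume $\epsilon\le\alpha^q$. By Lemma 3(a), the distance $D$ from a near-optimal clustering to the appropriate target is a sum over regions. The control region contributes at most $\phi(N_0)\le\alpha\sigma^q$, and the padding contributes nothing.

Suppose that we bound the whole sum by some $E_0$. Choose $P$ so that

$$n=\lceil(E_0/\epsilon)^{1/q}\rceil;$$

we will check that this leaves room for the other points. Then Property 1 holds, and $\epsilon n^q\le2^qE_0$. If

$$D(\mathcal C_{\rm yes},\mathcal C_{\rm no})>2^{q+1}LE_0,\tag{3.4}$$

then any partition of error at most $L\epsilon$ is closer to the correct target than to the other one. It therefore decides the formula.

For fixed $\alpha,\epsilon,L$ our choices will give $N\le2^{2v/\ell}\mathrm{poly}(v)$, and (2.1) will hold for large $v$. For small $\alpha$ we have $\ell\ge R\ge8/\delta$. Writing down the metric and running an algorithm of time $O(N^{\delta\ell/4})$ would then take time $2^{\delta v/2}\mathrm{poly}(v)$. Thus, under Gap-ETH, (3.4) implies that error $L\epsilon$ requires time $N^{\Omega(\ell)}$.

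**Theorem 4 (The first threshold)** *For every $q\ge1$ there is $c>0$ such that the following hold for $p\in\{1,2\}$, on instances satisfying the $(1+\alpha,\epsilon)_q$-property and (2.1).*

*(a) Unless P = NP, no algorithm running in fixed polynomial time guarantees error $c\epsilon/\alpha^q$.*

*(b) Under Gap-ETH, for every fixed $\alpha\le c$ and $0<\epsilon\le\alpha^q$, no algorithm guarantees error $c\epsilon/\alpha^q$ in time $O(N^{c/\alpha^{p+1}})$.*

**Proof:** Take $\xi=1$, $a=\lfloor1/(400\alpha)\rfloor$, and a single group of $a+1$ blobs. Condition (3.1) holds for small $\alpha$ and large $v$. By Lemma 3 the group is standard. In the no case it forms one cluster. In the yes case it is divided into its blobs, except for at most $\sigma$ misplaced points.

For $q>1$, return the misplaced points one at a time. The clusters involved never exceed $2\sigma$ points, so Fact 2(c) lets us take $E_0=K\sigma^q$ for a constant $K\ge1$. On the other hand,

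$$D(\mathcal C_{\rm yes},\mathcal C_{\rm no})=\big((a+1)^q-(a+1)\big)\sigma^q.$$

For $q=1$, the two labelings of the group use $a+1$ labels and disagree on at most a $1/(a+1)$ fraction of it. By Fano's inequality both conditional entropies are $O((\ln a)/a)$, so we can take $E_0=K\sigma\ln a$. The two targets are at distance $(a+1)\sigma\ln(a+1)$.

In both cases the targets are $\Omega(a^qE_0)$ apart, so (3.4) holds with $L=c/\alpha^q$. There is room for all points, since $n\ge\sigma/\alpha\ge(a+2)\sigma$. As $\ell=aR^p=\Omega(\alpha^{-(p+1)})$, part (b) follows.

For (a), take $\alpha=1/(400v)$ and $\epsilon=\alpha^{\lceil q\rceil}$. Then $a=v$, each block has at most one variable, and the instance has size polynomial in $v$. The choice of $\sigma$ ensures (2.1) for large $v$. ■

**Theorem 5 (The second threshold)** *Assume Gap-ETH. For every $q>1$ there are $c,C>0$ such that, for $p\in\{1,2\}$ and every fixed $\alpha\le c$, $0<\epsilon\le\alpha^q$ and $C\le L\le c/\alpha$, guaranteeing error $L\epsilon$ under the $(1+\alpha,\epsilon)_q$-property requires time*

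$$N^{\Omega\left(\alpha^{-(p+1)}(L^q\epsilon)^{-1/(q-1)}\right)}.$$

**Proof:** Use $G=a$ groups of two blobs each. The targets are then at distance $(2^q-2)a\sigma^q$.

A nonstandard group contributes at most $2(2\sigma)^q$ to the distance from the correct target. A misplaced point in a standard group contributes at most $2q(2\sigma)^{q-1}$. By Lemma 3 the total distance is at most $K'\alpha\xi a\sigma^q$, for a constant $K'$.

Fix a constant $K>2^{q+1}K'/(2^q-2)$, and set

$$\xi=\Big\lfloor\frac1{K\alpha L}\Big\rfloor,\qquad a=\Big\lfloor\Big(\frac{K'}{3^qKL\epsilon}\Big)^{1/(q-1)}\Big\rfloor,\qquad E_0=\frac{K'a\sigma^q}{KL}.$$

For small $c$, both $\xi$ and $a$ are positive, since $\alpha L\le c$ and $L\epsilon\le c$. For large $C$ and $v$, condition (3.1) holds. The choice of $K$ gives (3.4). The choice of $a$ gives $n\ge3a\sigma$, which is enough room. Finally,

$$\ell=\xi aR^p=\Omega\big(\alpha^{-(p+1)}L^{-1}(L\epsilon)^{-1/(q-1)}\big),$$

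which is the stated exponent. ■

## 4 The Matching Algorithms

Throughout this section we assume Property 1 and (2.1). Let $E=2\epsilon n^q$. Any two near-optimal clusterings have $D\le E$, and any two partitions differing in one point have $D=O(E)$.

Both objectives have polynomial-time $\rho$-approximations for a constant $\rho$ [AGK+04, GT08]. Let $\mathcal A_0$ be such a solution, with points assigned to their nearest centers, and let $U$ be its cost. If $U=0$ we output $\mathcal A_0$, so assume $U>0$. Fix an optimal clustering $\mathcal C^*$ and its centers.

We will often *pack* items of total weight $w$ with a threshold $b$. This means dividing them into at most $2w/b+1$ bundles, each of which has weight at most $b$ or is a single item. Filling bundles greedily achieves this, because any two consecutive bundles together weigh more than $b$.

### 4.1 Implications of the Property

Let $\mathcal A$ be a partition with centers. For a point $x$, let $\pi(x)$ be the optimal center nearest to the center of $x$ in $\mathcal A$, with ties broken consistently. Grouping the points by $\pi$ gives a coarsening $\pi(\mathcal A)$ of $\mathcal A$.

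Put $\mu(x)=d(x,\pi(x))^p$ and $\mu(T)=\sum_{x\in T}\mu(x)$. If $x$ is at distance $s$ from its center in $\mathcal A$ and $s^*$ from its center in $\mathcal C^*$, then $d(x,\pi(x))\le2s+s^*$. Hence

$$\mu(S)\le9\max\{\mathrm{cost}(\mathcal A),\mathrm{OPT}\}.\tag{4.1}$$

Call a set $T$ *cheap* if $\mu(T)\le\alpha\mathrm{OPT}$. Starting from $\mathcal C^*$ and moving each $x\in T$ to $\pi(x)$ gives a clustering $\mathcal Z_T$, which is near-optimal if $T$ is cheap.

**Lemma 6** *If $\mathcal A$ has cost $O(\mathrm{OPT})$, then:*

*(a) its cheap clusters contribute $O(E/\alpha)$ to $I(\mathcal A\mid\mathcal C^*)$;*

*(b) $I(\mathcal A\mid\mathcal C^*)=O(E/\alpha^q)$;*

*(c) $I(\mathcal C^*\mid\pi(\mathcal A))=O(E/\alpha)$.*

**Proof:** Each set $A_j\cap T$ lies inside one cluster of $\mathcal Z_T$. So, for cheap $T$, Fact 2(a) gives

$$\sum_jh(A_j\cap T\mid\mathcal C^*)\le I(\mathcal Z_T\mid\mathcal C^*)\le E.\tag{4.2}$$

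By (4.1), the cheap clusters can be packed into $O(1/\alpha)$ cheap sets. This proves (a).

For each remaining cluster put $J_j=\lceil\mu(A_j)/(\alpha\mathrm{OPT})\rceil$, so that $\sum_jJ_j=O(1/\alpha)$. Divide $A_j$ into $J_j$ parts using Lemma 11(b) in the Appendix. At least one part is cheap, and (4.2) applies to it. Thus $h(A_j\mid\mathcal C^*)$ is $O(J_j^qE+J_jn^{q-1})$ for $q>1$, and $O(J_jE+J_j^2\ln n)$ for $q=1$. Summing and using (2.1) proves (b).

For (c), pack the individual points into $O(1/\alpha)$ bundles $T$, each cheap or a singleton. Every bundle has $I(\mathcal C^*\mid\mathcal Z_T)=O(E)$. Two points that are together in $\mathcal C^*$ and in every $\mathcal Z_T$ have the same value of $\pi$: if either moves to a different center, the other must move with it. By Fact 2(a,b), $I(\mathcal C^*\mid\pi(\mathcal A))\le\sum_TI(\mathcal C^*\mid\mathcal Z_T)$. ■

### 4.2 An Algorithm with Fixed Polynomial Running Time

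Lemma 6(b) says that a solution of cost $O(\mathrm{OPT})$ cannot join too much incorrectly. We therefore try to join as much as possible within such a budget, by making $f$ large.

Call the nonempty clusters of $\mathcal A_0$ *atoms*. A *grouping* is a partition of $S$ into unions of atoms, with a center for each part. It has at most $k$ parts. An atom $T$ served by center $y$ has *price* $\lceil\frac kU\sum_{x\in T}d(x,y)^p\rceil$, and $b(\mathcal A)$ denotes the total price of a grouping. A *move* takes any set of atoms out of their parts and makes them a new part, with any center.

---
**Algorithm 1** Joining within a budget

**Step 1:** Start with a pool containing only $\mathcal A_0$.

**Step 2:** Look for a grouping of price at most $20k$, one move away from a pool member, whose $f$-value exceeds that of every pool member of the same price by at least $1/k$. If there is one, add it to the pool and repeat.

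**Step 3:** Output the pool member $\widehat{\mathcal A}$ with the largest $f$-value.

---

**Theorem 7** *For every $q\ge1$, Algorithm 1 runs in fixed polynomial time. Under the $(1+\alpha,\epsilon)_q$-property and (2.1), its error is $O(\epsilon/\alpha^q)$.*

**Proof:** The pool has at most $(20k+1)(k\phi(n)+1)$ members. For a given member, new center and resulting price, dynamic programming finds the best move. Scan the atoms part by part, and record the number of points taken so far, the number taken from the current part, and the price so far. On finishing a part, add $\phi$ of its remaining size. At the end, add $\phi$ of the number taken. (If $\phi$ takes irrational values, $O(\log n)$ bits of precision change only the constants below.)

Let $\mathcal B=\pi(\mathcal A_0)$, with the optimal centers. This is a grouping, and $b(\mathcal B)\le10k$ by (4.1). Every pool member $\mathcal A$ costs at most $20U$. So Lemma 6 and the triangle inequality give

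$$D(\mathcal B,\mathcal C^*)=O(E/\alpha^q),\qquad I(\mathcal A\mid\mathcal B)=O(E/\alpha^q).\tag{4.3}$$

Let $\lambda\ge0$ be the least number for which some maximizer $\mathcal A$ of $f-\lambda b$ over the final pool has price at most $10k$. It exists because $b(\mathcal A_0)\le2k$.

For each part $B_i$ of $\mathcal B$, consider the move from $\mathcal A$ that creates $B_i$ with its center. The result has price at most $20k$. Since Step 2 has stopped, the changes in value and price satisfy $\Delta f_i\le\lambda\Delta b_i+1/k$. We have $\sum_i\Delta b_i=b(\mathcal B)-b(\mathcal A)$. By Lemma 11(a),

$$\sum_i\Delta f_i=f(\mathcal B)-\sum_{j,i}\big(\phi(|A_j|)-\phi(|A_j\setminus B_i|)\big)\ge f(\mathcal B)-f(\mathcal A)-O(I(\mathcal A\mid\mathcal B)).$$

Since $E\ge1$, it follows that

$$f(\mathcal B)-O(E/\alpha^q)\le f(\mathcal A)+\lambda\big(10k-b(\mathcal A)\big).$$

The right side is at most $f(\widehat{\mathcal A})$. This is clear if $\lambda=0$. If $\lambda>0$, minimality gives another maximizer $\mathcal A'$ of price above $10k$, and the right side equals $f(\mathcal A')+\lambda(10k-b(\mathcal A'))\le f(\mathcal A')$.

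Therefore

$$D(\widehat{\mathcal A},\mathcal B)=2I(\widehat{\mathcal A}\mid\mathcal B)+f(\mathcal B)-f(\widehat{\mathcal A})=O(E/\alpha^q).$$

The theorem follows from (4.3) and $D(\mathcal C^*,\mathcal C_T)\le E$. ■

### 4.3 Algorithms beyond the Thresholds

With more time we can either approximate the objective or establish that there are centers to spare. Let $m_0=\lceil72\rho^2/\alpha\rceil$. For any $m\ge m_0$, Lemma 12 in the Appendix takes time $N^{O(m/\alpha^p)}$ and returns one of two things:

- a near-optimal clustering; or
- a $(k-m)$-clustering $\mathcal A$ of cost at most $4\rho U$.

In the first case we have error at most $\epsilon$ and are done. The next lemma describes the second case.

**Lemma 8 (Spare centers)** *Let $z\ge m$ be the number of optimal centers not used by $\pi(\mathcal A)$, and let $y=\lfloor z/m_0\rfloor$. There is a $(k-y)$-clustering $\mathcal C^\circ$ of cost at most $(1+\alpha/2)\mathrm{OPT}$.*

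**Proof:** Among the $z$ unused centers, close the $y$ whose optimal clusters have least $\mu$, and send each of their points $x$ to $\pi(x)$. By (4.1), the added cost is at most $(y/z)\cdot36\rho^2\,\mathrm{OPT}\le\alpha\mathrm{OPT}/2$. ■

---
**Algorithm 2** Approximating, or cutting expensive clusters

**Step 1:** Apply Lemma 12 with $m=m_0$. If it returns a near-optimal clustering, output it.

**Step 2:** Otherwise, pack the points of each cluster of $\mathcal A$ by their cost, with threshold $\alpha U/(2\rho)$. Output all the resulting *pieces* as clusters.

---

**Theorem 9** *Algorithm 2 runs in time $N^{O(1/\alpha^{p+1})}$. For every $q\ge1$, under the $(1+\alpha,\epsilon)_q$-property and (2.1), its error is $O(\epsilon/\alpha)$.*

**Proof:** Consider the output $\widehat{\mathcal A}$ of Step 2, with each piece keeping its old center. There are at most $k-m_0+16\rho^2/\alpha\le k$ pieces. Each is a singleton or costs at most $\alpha\mathrm{OPT}/2$.

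Take any family $\mathcal G$ of at most $y$ pieces, with total cost at most $\alpha\mathrm{OPT}/2$. Removing their points from the clusters of $\mathcal C^\circ$ and making each piece a new cluster gives a near-optimal clustering. Let $\mathcal P_{\mathcal G}$ be the partition of $S$ into these pieces and the remainder. By Fact 2(a),

$$\sum_{T\in\mathcal G}h(T\mid\mathcal C^*)\le E,\qquad I(\mathcal C^*\mid\mathcal P_{\mathcal G})\le E.\tag{4.4}$$

Since $y\ge1$, every piece has $h(T\mid\mathcal C^*)\le E$; for singletons it is zero. Only $O(1/\alpha)$ pieces are not cheap. Together with Lemma 6(a), this gives $I(\widehat{\mathcal A}\mid\mathcal C^*)=O(E/\alpha)$.

For the other direction, set aside one piece in each of the $k-z$ clusters of $\pi(\mathcal A)$. At most $z$ pieces remain. Divide them into at most $2m_0$ batches of at most $y$ pieces, and pack each batch by cost with threshold $\alpha\mathrm{OPT}/2$. This gives $O(1/\alpha)$ families $\mathcal G$. Each satisfies (4.4) or consists of one single-point piece, so each has $I(\mathcal C^*\mid\mathcal P_{\mathcal G})=O(E)$.

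The output is the common refinement of $\pi(\mathcal A)$ and these partitions $\mathcal P_{\mathcal G}$. Fact 2(b) and Lemma 6(c) now give $I(\mathcal C^*\mid\widehat{\mathcal A})=O(E/\alpha)$. ■

If many centers are spare, stability forces the clusters to be so small that any balanced partition is accurate.

**Theorem 10** *Let $q>1$, $L\ge1$ and $Y=\lceil(L^q\epsilon)^{-1/(q-1)}\rceil$. Under the $(1+\alpha,\epsilon)_q$-property, error $O(L\epsilon)$ can be achieved in time $N^{O(Y/\alpha^{p+1})}$.*

**Proof:** Apply Lemma 12 with $m=Ym_0$. If it does not return a near-optimal clustering, output any $k$-clustering $\mathcal B$ whose cluster sizes differ by at most one.

In that case Lemma 8 gives a near-optimal $\mathcal C^\circ$ with at most $k-Y$ clusters. Halve its $Y$ largest non-singleton clusters, or all of them if there are fewer. The result is still near-optimal. Halving a cluster of size $s\ge2$ contributes at least $(1-(2/3)^{q-1})s^q$ to $D$. So the halved clusters have $\sum s^q=O(E)$, and every other non-singleton cluster has size $O((E/Y)^{1/q})$.

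Let $\mathbf 0$ be the partition into singletons. Then

$$D(\mathcal C^\circ,\mathbf 0)=f(\mathcal C^\circ)-n=O\big(E+n(E/Y)^{(q-1)/q}\big)=O(L\epsilon n^q).$$

By convexity, $\mathcal B$ minimizes $f$ among $k$-clusterings, so $D(\mathcal B,\mathbf 0)\le D(\mathcal C^\circ,\mathbf 0)$. The triangle inequality completes the proof. ■

Taking $q=2$ in Theorems 4, 5, 7, 9 and 10, and rescaling $L$ by a constant in the last, gives the table in Section 1.

## 5 Conclusions and Open Questions

The cost of bypassing approximation depends on how error is measured. Our results leave open the corresponding tradeoff for the min-sum objective. They also leave open the tradeoff for Euclidean $k$-means with unrestricted centers, since our hard instances use a general metric with a prescribed set of possible centers.

For variation of information, we have shown under Gap-ETH that the loss $\Theta(1/\alpha)$ is optimal up to time $N^{c/\alpha^{p+1}}$. We have not determined whether more time helps.

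## A Appendix

**Lemma 11** *Let a partition $\mathcal C$ cut a set $T$ of $t$ data points into cells of sizes $n_1\ge n_2\ge\cdots$, and write $h(\cdot)=h(\cdot\mid\mathcal C)$.*

*(a) $\sum_i\big(\phi(t)-\phi(t-n_i)\big)\le\phi(t)+O(h(T))$.*

*(b) For every integer $J\ge1$, $T$ can be divided into $J$ possibly empty parts so that every part $Q$ satisfies*

$$h(T)=O\big(J^qh(Q)+Jn^{q-1}\big)\ \text{ if }q>1,\qquad h(T)=O\big(Jh(Q)+J^2\ln n\big)\ \text{ if }q=1.$$

**Proof:** Let $r=t-n_1$. For $q>1$, the inequalities $n_1^q\le\sum_in_i^q\le tn_1^{q-1}$ give

$$\min\{1,q-1\}\,t^{q-1}r\le h(T)\le q\,t^{q-1}r.\tag{A.1}$$

For $q=1$ we have $h(T)=\sum_in_i\ln(t/n_i)\ge r\ln2$, since $n_i\le t/2$ for $i\ge2$.

(a) Put $\beta_i=\phi(t)-\phi(t-n_i)-\phi(n_i)$. As $\sum_i\phi(n_i)\le\phi(t)$, it suffices to show that $\sum_i\beta_i=O(h(T))$. Superadditivity gives $\beta_1\le h(T)$. For $i\ge2$, we have $\beta_i\le qt^{q-1}n_i$ if $q>1$, and $\beta_i\le n_i\ln(t/n_i)+n_i$ if $q=1$. Summing and using the lower bounds on $h(T)$ proves the claim.

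(b) List $T$ cell by cell, largest first, and divide it by position modulo $J$. Let $Q$ be any part.

Suppose $q>1$. If $r<4J$, the claim follows from (A.1). Otherwise $|Q|\ge t/(2J)$. The complement of any cell consists of at most two intervals of the list, so it contains at least $r/J-2\ge r/(2J)$ points of $Q$. Applying (A.1) to both $Q$ and $T$ gives $h(T)=O(J^qh(Q))$.

Suppose $q=1$. If $t<25J^2$, then $h(T)\le25J^2\ln n$. Otherwise, let $\psi(x)=0$ on the first cell and $\psi(x)=\ln(t/n_i)$ on cell $i\ge2$. The first cell contributes at most $r$ to $h(T)$, so $h(T)\le3\sum_{x\in T}\psi(x)$. Since $\psi$ is nondecreasing along the list,

$$\sum_{x\in T}\psi(x)\le J\sum_{x\in Q}\psi(x)+J\ln n.$$

For $i\ge2$, put $z=n_i/t\in[1/t,1/2]$. We have $J/t\le\sqrt z/5$ and $J/t\le1/25$. So the fraction of $Q$ lying in cell $i$ is at most $(z+J/t)/(1-J/t)\le\sqrt z$. Hence $h(Q)\ge\frac12\sum_{x\in Q}\psi(x)$, and the claim follows. ■

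The last lemma follows the approach of [ABS10, CS17]. It does not assume Property 1.

**Lemma 12** *For every integer $m\ge1$, in time $N^{O(m/\alpha^p)}$ one can find either a near-optimal clustering or a $(k-m)$-clustering of cost at most $4\rho U$, and report which was found.*

**Proof:** Let $\eta=\alpha/42$ and $s=7m/\eta^p$. If $k\le2s$, try all sets of centers. Otherwise run the $\rho$-approximation with $k-m$ centers, and return the result if it costs at most $4\rho U$. In the remaining case, every $(k-m)$-clustering costs more than $4U$.

Let $\mathcal A_0$ have clusters $A_i$ and centers $a_i$, and let $r_i$ be the distance from $a_i$ to the nearest other center. Call $i$ *light* if $|A_i|r_i^p\le U/m$.

Fewer than $3m$ indices are light. To see this, join each center to one nearest other center. Every subgraph of this graph has at most as many edges as vertices, so it is 3-colorable. Given $3m$ light centers, we could close $m$ of one color and send their clusters to their nearest neighbors. The cost would be at most $2U+2m(U/m)=4U$, a contradiction.

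If $i$ is not light and no optimal center lies within $\eta r_i$ of $a_i$, then the points of $A_i$ pay more than $\eta^pU/(2m)$ in $\mathcal A_0$ and $\mathcal C^*$ together. There are at most $4m/\eta^p$ such indices. So at least $k-s$ indices have $r_i>0$ and an optimal center within $\eta r_i$ of $a_i$.

The open balls of radius $r_i/2$ around the $a_i$ are disjoint. Hence, for at least $k-2s$ of these indices, that optimal center $c_i^*$ is the only one in the ball. Call these indices *regular*.

For every $i$, let $T_i$ be the set of data points within $r_i/5$ of $a_i$. Compute the point $y_i\in X$ within $\eta r_i$ of $a_i$ that serves $T_i$ most cheaply.

If $i$ is regular, all of $T_i$ belongs to the optimal cluster of $c_i^*$. Replacing $c_i^*$ by $y_i$ does not increase the total cost of $T_i$. Every other point of that cluster is at least $3r_i/20$ from $c_i^*$, while $d(c_i^*,y_i)\le2\eta r_i$. Its cost therefore grows by a factor of at most $(1+14\eta)^p\le1+\alpha$.

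Thus some tuple of centers that differs from $(y_1,\dots,y_k)$ in at most $2s$ positions is near-optimal. We try all $N^{O(s)}$ such tuples and return the cheapest. ■
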